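# Beyond the stagnation assumption of the grey wolf optimizer: number of leader replacements and sharp convergence rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sampling distribution and stability of the grey wolf optimizer (GWO) have been analyzed under the stagnation assumption, which holds the three leaders fixed. This paper asks how often that assumption fails in an actual run of $T$ iterations in dimension $D\ge2$. Firstly, suppose that the initial leaders are better than every point of the coordinate hyperplanes. For a broad class of objectives, the three leaders are then replaced asymptotically $D\ln T$, $(e-1)D\ln T$ and $2.372\ldots\times D\ln T$ times, and the final error has exact order $1/T$. Then, for the sphere centered at the origin, the number of replacements is shown to be linear in $T$ and the error exponentially small. Finally, a minimizer close to a coordinate hyperplane forces an error of order $T^{-1/(D-1)}$ with probability bounded away from zero, which is nearly the rate of pure random search.

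## 1. Introduction

Swarm-based meta-heuristics sample new points around the best points found so far. Since these attractors depend on the whole history of a run, they are usually frozen for the purpose of analysis. For particle swarm optimization, this stagnation assumption has been widely used [3-4], and results without it are also available [5].

The grey wolf optimizer (GWO) [2] has three attractors, called leaders. Under stagnation, Wang and Shi [1] showed that its sampling density is symmetric and unimodal, computed its moments, and proved order-1 and order-2 stability. They reserve global convergence for a second part. Other convergence arguments model the GWO as a homogeneous Markov chain, and have been criticized for ignoring its time-varying parameter [6]. Experiments show that the GWO performs much better when the minimizer is at the origin [7-8]. We know of no published proof of a convergence rate for the GWO, or of an estimate of how often its leaders move.

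In this paper we count the violations of the stagnation assumption in the full algorithm, with moving leaders and the standard schedule. The answer depends on the position of the minimizer $\mathbf x^*$, and the same analysis gives the accuracy of the returned point.

1. Away from the coordinate hyperplanes, there are about $5.09\,D\ln T$ replacements, with a constant independent of the objective and the population size. The error has order $1/T$ (propositions 2.2 and 2.3).
2. For the sphere with $\mathbf x^*=0$, the number of replacements and the number of correct digits both have order $T$ (proposition 3.2).
3. For spheres whose center has $d$ coordinates of order one and $D-d$ coordinates near zero, with $1\le d<D$, the error can have order $T^{-1/d}$ (proposition 3.4).

The first result starts from the observation that the leader update written in [1] is patience sorting with three piles. The piles of a shuffled deck were analyzed by Aldous and Diaconis [9], and the constants that appear here belong to that theory. Measuring progress by the volume of sublevel sets is an idea from pure adaptive search [10]. The new step is to show that the adaptive, time-varying sampling of the GWO obeys these laws down to the scale $1/T$.

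Section 2 recalls the algorithm. Section 3 treats minimizers away from the coordinate hyperplanes, and section 4 those on or near them. Section 5 concludes. All proofs are in the Appendix.

## 2. An introduction of GWO

We use the model of [1], in which $f:\mathbb R^D\to\mathbb R$ is minimized without boundary handling. There are $N\ge3$ agents $\mathbf x_i(t)$ and three leaders $\mathbf p_k(t)$, which are initially the three best agents in order. Let $\bar p_j=\frac13\sum_kp_{kj}$ and $a(t)=2(1-t/T)$. Iteration $t=1,\dots,T-1$ produces the new points

$$x_{ij}(t+1)=\bar p_j(t)+\frac13\sum_{k=1}^3A_{kj}\,\big|C_{kj}p_{kj}(t)-x_{ij}(t)\big|,\tag{2.1}$$

where $A_{kj}\sim U[-a(t),a(t)]$ and $C_{kj}\sim U[0,2]$ are drawn independently for all $i,j,k,t$. The $N$ new points are then examined in order. With the convention $f(\mathbf p_0)=-\infty$, a point $\mathbf x$ replaces $\mathbf p_k$ if

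$$f(\mathbf p_{k-1})\le f(\mathbf x)<f(\mathbf p_k).\tag{2.2}$$

The replaced leader is discarded, and the other two stay in place.

Let $R_k(T)$ be the number of replacements of $\mathbf p_k$ in the run, and let $\varepsilon_T=\|\mathbf p_1(T)-\mathbf x^*\|$ be the final error. Throughout, $D\ge2$ and $N$ are fixed and $T\to\infty$. The initial population is deterministic except in corollary 3.1. We write $X_T=\Theta_P(b_T)$ if for every $\eta>0$ there is $C$ with $\mathbb P(b_T/C\le X_T\le Cb_T)\ge1-\eta$ for all large $T$. The notation $O_P$ denotes the upper bound alone. The positive constants $c,C$ do not depend on $T$.

## 3. Analysis of GWO away from the coordinate hyperplanes

### 3.1 Preliminaries and assumptions

Let $\mathcal F_t$ be the history up to the start of iteration $t$. We always assume that no initial leader has a zero coordinate. This property persists almost surely, because the new points have densities. Omitting the argument $t$, put

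$$P_j=\max_k|p_{kj}|,\qquad \nu_{ij}=\frac13\sum_k\big(|p_{kj}|+|x_{ij}-p_{kj}|\big),$$

and define $Y_{ij}$ by $x_{ij}(t+1)=\bar p_j+a\,\nu_{ij}Y_{ij}$. The triangle inequality gives

$$\max\Big(|x_{ij}|,\ \frac13\sum_k|p_{kj}|\Big)\le\nu_{ij}\le|x_{ij}|+\frac23\sum_k|p_{kj}|.\tag{3.1}$$

Given $\mathcal F_t$, the $Y_{ij}$ are independent and have symmetric unimodal densities $h_{ij}$ on $[-1,1]$ [1, corollary 2.2]. We need the following uniform estimates.

**Proposition 1.1**

Let $h_0=40^{-6}$.

(a) $\mathbb P(Y_{ij}\ge0.9\mid\mathcal F_t)\ge h_0$, and $h_{ij}\ge h_0$ on $[-0.9,0.9]$.

(b) If $1/M\le|p_{kj}|\le M$ for $k=1,2,3$, then $h_{ij}$ has an upper bound and a modulus of continuity that depend only on $M$.

(c) $\mathbb E[x_{ij}(t+1)^2\mid\mathcal F_t]\le\frac12x_{ij}(t)^2+6P_j(t)^2$.

(d) The variables $H_t=\max_{i,j}\ln^+\big(P_j(t)/|x_{ij}(t+1)|\big)$ satisfy $\sum_{t<T}\mathbb EH_t^2\le CT$, where $C$ depends only on $N$ and $D$.

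We call $[\bar p_j-0.9a\nu_{ij},\ \bar p_j+0.9a\nu_{ij}]$ the *central interval*, and the product of these intervals over $j$ the *central box* of agent $i$. By (a), the density of $x_{ij}(t+1)$ on its central interval is at least $h_0/(a\nu_{ij})$.

The *index* of a term in a real sequence is the length of the longest non-decreasing subsequence ending at that term. The next two propositions are facts about patience sorting (see [9]), proved here in the form we need.

**Proposition 1.2**

List the fitness values of the three initial leaders, followed by those of all new points in order. A new point replaces $\mathbf p_k$ exactly when its index is $k$. At every moment, $f(\mathbf p_k)$ is the smallest last value of a non-decreasing subsequence of length $k$.

In particular, once three points of increasing fitness value have appeared in order, $f(\mathbf p_3)$ is at most the third value.

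Let $\mathrm{lis}_n$ be the length of the longest increasing subsequence of a uniform permutation of $n$ elements, with $\mathrm{lis}_0=0$. Put $\gamma_k=\sum_{n\ge0}\mathbb P(\mathrm{lis}_n=k-1)$. The permutations with $\mathrm{lis}_n\le2$ are counted by the Catalan numbers, so

$$\gamma_1=1,\qquad\gamma_2=e-1,\qquad\gamma_3=\sum_{n\ge0}\frac1{(n+1)!}\binom{2n}n-e=2.372\ldots\tag{3.2}$$

**Proposition 1.3**

For a sequence $U$ in $(0,1)$, let $F_{k,L}(U)$ be the number of its terms that lie in $[e^{-L},1)$ and have index $k\le3$. If the terms are independent and uniform, then $\mathbb E|F_{k,L}(U)/L-\gamma_k|\to0$ as the integer $L\to\infty$.

The rest of section 3 uses the following assumption.

**Assumption 1**: The function $f$ is continuous, its level sets have volume zero, and it has a unique global minimizer $\mathbf x^*\ne\mathbf p_1(1)$. For some $b>0$, the ratio $(f(\mathbf x)-f(\mathbf x^*))/\|\mathbf x-\mathbf x^*\|^b$ lies between two positive constants near $\mathbf x^*$. The set $K=\{f\le f(\mathbf p_3(1))\}$ is compact and meets no coordinate hyperplane.

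**Remark 1**

Neither convexity nor unimodality is required. The conditions on $f$ hold for the Rosenbrock function and for shifted sphere and Rastrigin functions. Suppose that $f$ is coercive, and that $\mathbf x^*$ has no zero coordinate and is interior to the initialization box. Then a uniform initial population satisfies the condition on $K$ except with probability exponentially small in $N$.

### 3.2 Final error

Let $v(\mathbf x)=\operatorname{vol}\{f\le f(\mathbf x)\}$ and $V(t)=v(\mathbf p_3(t))$, which is non-increasing. The sampling range shrinks in proportion to $a(t)$, so the leaders could in principle be stranded out of reach of $\mathbf x^*$. The next result excludes this until the last few iterations.

**Proposition 2.1**

For all $\kappa,\eta>0$ there are $t_0,s_0$ such that, for all large $T$, with probability at least $1-\eta$,

$$V(t)\le(\kappa a(t))^D\quad\text{for all }t_0\le t\le T-s_0.\tag{3.3}$$

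**Proposition 2.2**

Under assumption 1, $\varepsilon_T=\Theta_P(1/T)$.

### 3.3 Number of leader replacements

The main result of this section is as follows.

**Proposition 2.3**

Under assumption 1, for $k=1,2,3$,

$$\frac{R_k(T)}{\ln T}\longrightarrow\gamma_kD\quad\text{in probability.}\tag{3.4}$$

Thus the leaders stagnate in all but $O_P(\ln T)$ iterations. The limit is the same for every admissible objective and every population size.

## 4. Analysis of GWO on and near the coordinate hyperplanes

In this section $f(\mathbf x)=\|\mathbf x-\mathbf x^*\|^2$ and $r(t)=\|\mathbf p_3(t)-\mathbf x^*\|$. Write $\mathbf x^*=(\mathbf y^*,\mathbf z^*)\in\mathbb R^d\times\mathbb R^{D-d}$, with $0\le d<D$. The vector $\mathbf z^*$ will be small, and we take $\mathbf z^*=0$ when $d=0$.

**Assumption 2**: $1\le|y_j^*|\le2$ for $j\le d$, and $r(1)\le1/4$. For a constant $M$, we have $\|\mathbf x_i(1)\|\le M$ and $|p_{kj}(1)|\ge1/M$ for all $i,j,k$.

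All constants in this section, including the thresholds for "large $T$", depend only on $D,N,M$. Put $\zeta=1/(200\sqrt D)$, $\rho_n=2^{-n-2}$, $\tau_n=\inf\{t:r(t)\le\rho_n\}$ and $T'=\lfloor T/4\rfloor$.

**Proposition 3.1**

Under assumption 2, if $\|\mathbf z^*\|\le\zeta\rho_n$, then

$$\mathbb E\min(\tau_n,T')\le1+C\sum_{m=0}^{n-1}\rho_m^{-d}.\tag{4.1}$$

The exponent is $d$ rather than $D$, because the step size shrinks automatically in a coordinate whose optimum is near zero.

### 4.1 Minimizer at the origin

**Proposition 3.2**

Under assumption 2 with $\mathbf x^*=0$, we have $\ln(1/\varepsilon_T)=\Theta_P(T)$ and $R_3(T)=\Theta_P(T)$.

By scale invariance, this covers every fixed initial population without zero coordinates. Propositions 2.2 and 3.2 together prove, for the sphere, the bias observed in [7-8]: a translation of the problem can turn a geometric rate into the rate $1/T$.

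### 4.2 Minimizer near a coordinate hyperplane

In the last $1/44$ of a run, the sign of a coordinate can become permanent.

**Proposition 3.3**

Let $f$ be arbitrary. Suppose that $a(t)\le1/22$, that $p_{kj}(t)>0$ for all $k$, and that $|x_{ij}(t+1)-\bar p_j(t)|\le\bar p_j(t)/2$ for all $i$. Then coordinate $j$ of every leader remains positive until the end of the run.

This can happen before the GWO has resolved the small coordinates of $\mathbf x^*$.

**Proposition 3.4**

Let $1\le d<D$. There is $c_0>0$ such that the following hold for all large $T$, whenever assumption 2 holds and $\|\mathbf z^*\|\le c_0T^{-1/d}$.

(a) $\mathbb P(\varepsilon_T>uT^{-1/d})\le Cu^{-d}$ for all $u\ge1$.

(b) Each of the $2^{D-d}$ sign patterns of the last $D-d$ coordinates of $\mathbf p_1(T)$ has probability at least $c_0$. In particular, $\mathbb P(\varepsilon_T\ge\|\mathbf z^*\|)\ge c_0$.

Taking $\|\mathbf z^*\|=c_0T^{-1/d}$ shows that the order in (a) is sharp.

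**Corollary 3.1**

Let the initial agents be independent and uniform on $[-3,3]^D$. There is $c=c(D,N)>0$ such that, for all large $T$,

$$\sup_{\mathbf x^*\in[-2,2]^D}\mathbb P\big(\varepsilon_T\ge cT^{-1/(D-1)}\big)\ge c.$$

If $\mathbf x^*$ is independently uniform on $[-2,2]^D$, then $\mathbb Ef(\mathbf p_1(T))\ge cT^{-3/(D-1)}$.

For comparison, pure random search has error of order $T^{-1/D}$ and mean fitness of order $T^{-2/D}$. Thus the exponent of the mean result of the GWO on randomly shifted spheres tends to zero with the dimension, although each instance satisfying assumption 1 has final fitness $\Theta_P(T^{-2})$.

## 5. Conclusion

Away from the coordinate hyperplanes, the stagnation assumption fails only logarithmically often, with explicit universal constants, and the final error has order $1/T$. For the sphere at the origin, it fails in a positive fraction of the iterations, and convergence is geometric. Near a hyperplane, frozen signs make the worst-case exponent nearly that of pure random search.

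These results are asymptotic in $T$, and the unspecified constants have not been optimized. Two questions remain open here. One is whether the condition on $K$ in assumption 1 can be removed for convex objectives. The other is the exact rate when $\mathbf z^*=0$ and $1\le d<D$, for which proposition 3.4 gives only an upper bound.

## Appendix

**Proof of proposition 1.1**

Drop the subscripts $i,j$ and put $n_k=|p_k|+|x-p_k|$. Then $Y=\sum_k\theta_kB_k\beta_k$, where

$$\theta_k=\frac{n_k}{3\nu},\qquad B_k=\frac{A_k}a\sim U[-1,1],\qquad\beta_k=\frac{|C_kp_k-x|}{n_k}.$$

The weights $\theta_k$ sum to 1. Each $\beta_k$ is the modulus of a uniform variable on $[\mu_k,1]$ for some $\mu_k\in[-1,1)$, so direct integration gives $\mathbb E\beta_k^{-1/2}\le3$.

(a) Each of the six independent variables $B_k,\beta_k$ exceeds $0.95$ with probability at least $1/40$. If all do, then $Y\ge0.9$. Symmetry and unimodality now give the bound on $h$.

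(b) We have $\theta_k\ge\max(1/M,|x|)/(3|x|+6M)\ge1/(3+6M^2)$. The characteristic function of $B_k\beta_k$ at $\xi$ has modulus at most $\mathbb E\min(1,1/(|\xi|\beta_k))\le3|\xi|^{-1/2}$. That of $Y$ is therefore dominated by the integrable function $\min(1,C(M)|\xi|^{-3/2})$. Fourier inversion proves (b).

(c) Since $a\le2$ and $2|x|P\le x^2/8+8P^2$, the conditional second moment is

$$\bar p^2+\frac{a^2}{27}\sum_k\Big(x^2-2xp_k+\frac43p_k^2\Big)\le P^2+\frac49\Big(\frac98x^2+\frac{28}3P^2\Big)\le\frac12x^2+6P^2.$$

(d) Choose $k$ with $|p_k|=P$. Given all variables except $B_k$, the new coordinate is uniform on an interval of half-length at least $aP\beta_k/3$. Its modulus is thus at most $uP$ with probability at most $\mathbb E\min(1,3u/(a\beta_k))\le6\sqrt{u/a}$. Hence $\mathbb P(H_t>w)\le6ND\,a(t)^{-1/2}e^{-w/2}$, which gives $\mathbb EH_t^2\le C+C\ln^2(T/(T-t))$. The sum over $t$ is $O(T)$. □

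**Proof of proposition 1.2**

The description of $f(\mathbf p_k)$ holds initially. Assume that it holds before a new value $u$ arrives. Then $u$ extends a non-decreasing subsequence of length $k$ exactly when $u\ge f(\mathbf p_k)$. Its index is therefore $k$ exactly when (2.2) holds. In that case it lowers the smallest last value for length $k$ to $u$, and changes no other. If its index exceeds 3, it changes none of the three. □

**Proof of proposition 1.3**

We use Hammersley's Poisson representation (see [9]). Take a unit-rate Poisson process of points $(s,w)$ in $(0,\infty)^2$. Give each point as index the length of the longest increasing chain ending there. The heights of the points with $w<1$, ordered by $s$, form an independent uniform sequence with the same indices.

Let $Z_m$ count the points of index $k$ with $e^{-m-1}\le w<e^{-m}$, so that $F_{k,L}=Z_0+\dots+Z_{L-1}$. By the Mecke formula,

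$$\mathbb EZ_0=\int_{1/e}^1\int_0^\infty\sum_{n\ge0}e^{-sw}\frac{(sw)^n}{n!}\,\mathbb P(\mathrm{lis}_n=k-1)\,ds\,dw=\gamma_k.$$

The map $(s,w)\mapsto(s/e,ew)$ preserves area and indices, and shifts the sequence $(Z_m)$. Its iterates eventually move any compact subset of the open quadrant off any other, so its action on the Poisson process is mixing. The $L^1$ ergodic theorem completes the proof. □

**Proof of proposition 2.1**

The leaders stay in $K$. Choose $M$ with $1/M\le|x_j|\le M$ on $K$. Then $\nu_{ij}\ge1/M$ by (3.1), and $\mathbb E\|\mathbf x_1(t)\|^2\le C$ by proposition 1.1(c).

The function $u\mapsto\operatorname{vol}\{f\le u\}$ is continuous and strictly increasing on $[f(\mathbf x^*),f(\mathbf p_3(1))]$. Thus $v$ and $f$ order the points of $K$ in the same way, and $\operatorname{vol}\{v<\ell\}=\ell$ for $\ell\le\operatorname{vol}K$. By compactness, the growth condition extends to $K$, which gives

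$$c\|\mathbf x-\mathbf x^*\|^D\le v(\mathbf x)\le C\|\mathbf x-\mathbf x^*\|^D\qquad(\mathbf x\in K).\tag{A.1}$$

Define the shells $S_k(\ell)=\{(k-1)\ell/3\le v<k\ell/3\}$ for $k=1,2,3$. By proposition 1.2, $V<\ell$ once these have been visited in order.

(1) *For each fixed $\ell>0$, the first time at which $V<\ell$ is $O_P(1)$.*

Fix $S\subset K$ of positive volume. Suppose that $\|\mathbf x_1(t)\|_\infty\le\Lambda$, and consider iterations with $a\ge3/2$. With probability at least $h_0^D$, every $Y_{1j}$ satisfies $|Y_{1j}|\ge0.9$ and $\bar p_jY_{1j}\ge0$. In that case

$$|x_{1j}(t+1)|\ge\tfrac43\max(|x_{1j}(t)|,1/M).$$

In every case $|x_{1j}(t+1)|\le2|x_{1j}(t)|+5M$. After $n_0=n_0(M)$ such steps, all $|x_{1j}|$ lie between $2M$ and a constant depending on $\Lambda$. The central box then contains $K$. Thus a block of $n_0+1$ iterations that starts with $\|\mathbf x_1\|_\infty\le\Lambda$ visits $S$ with conditional probability at least some $q(\Lambda,S)>0$.

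Take $n$ consecutive blocks. By Markov's inequality, more than half of them start with $\|\mathbf x_1\|_\infty>\Lambda$ with probability at most $2C/\Lambda^2$. Hence $S$ is missed with probability at most $2C/\Lambda^2+(1-q)^{n/2}$. Choose $\Lambda$ and then $n$ large, and apply this to the three shells in three successive time windows. This proves (1).

(2) *The leaders follow the schedule.*

We may assume that $\kappa$ is small. Put $T_m=T-2^m$ and $\ell_m=(\kappa2^m/T)^D$. Let $m_1$ be the largest integer with $2^{m_1}\le T/4$.

By (1), there is $t_0$ with $V(t_0)\le(\kappa/8)^D$ except with probability $\eta/3$. This gives (3.3) up to time $T_{m_1}$, and also $V(T_{m_1})\le\ell_{m_1}$.

Choose $\Lambda\ge4M$ so that $\|\mathbf x_1(T_{m_1})\|_\infty\le\Lambda$ except with probability $\eta/3$. This bound persists, because $a\le1/2$ implies $|x_{1j}(t+1)|\le|x_{1j}(t)|/2+2M$.

Suppose that $V(T_m)\le\ell_m$ for some $m\le m_1$. For $T_m\le t<T_{m-1}$ we have $2^m/T<a(t)\le2^{m+1}/T$, so (3.3) holds at these times. By (A.1), the leaders and the shells $S_k(\ell_{m-1})$ are within $C\kappa a(t)$ of $\mathbf x^*$. If $2C\kappa\le0.9/M$, the shells lie in the central box of agent 1. At each of these iterations, each shell therefore has conditional probability at least

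$$q'=\frac13\Big(\frac{h_0\kappa}{4(\Lambda+2M)}\Big)^D.$$

Splitting these iterations into three parts shows that $V(T_{m-1})\le\ell_{m-1}$ except with probability $3(1-q')^{\lfloor2^{m-1}/3\rfloor}$. Choose $m_0$ so that the sum of these bounds over $m>m_0$ is at most $\eta/3$, and take $s_0=2^{m_0}$. □

**Proof of proposition 2.2**

On the event (3.3), $v(\mathbf p_1(T))\le(2\kappa s_0/T)^D$. The upper bound follows from (A.1).

By proposition 1.1(b), each point produced in iteration $t$ has conditional density at most $Ca(t)^{-D}$. Since $D\ge2$, for $\ell\le\operatorname{vol}K$,

$$\mathbb E\,\#\{\text{new points with }v<\ell\}\le C\ell\sum_{s=1}^{T-1}(T/s)^D\le C\ell T^D.\tag{A.2}$$

Together with (A.1) and $\mathbf p_1(1)\ne\mathbf x^*$, this gives $\mathbb P(\varepsilon_T\le u/T)\le Cu^D$ for each $u>0$ and all large $T$. □

**Proof of proposition 2.3**

Fix $k$ and $\eta>0$. By proposition 1.3, choose $L$ so that $F=F_{k,L}$ satisfies $\mathbb E|F-\gamma_kL|\le\eta L$ for an independent uniform sequence.

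(1) *Nearly uniform sequences.*

Call a random sequence in $(0,1)$ *$\omega$-uniform* if each term has a conditional density in $[1-\omega,1+\omega]$ given the earlier terms. Let $\tau$ be the first time by which it has visited the three thirds of $(0,e^{-L})$ in increasing order. Then $F\le\tau$, and $F$ is determined by the first $\tau$ terms.

The tail of $\tau$ is geometric, uniformly in $\omega\le1/2$. We can therefore fix $n$ so that $\mathbb E[|F-\gamma_kL|;\tau>n]\le\eta L/2$. The joint density of the first $n$ terms is at most $(1+\omega)^n$, so $\mathbb E[|F-\gamma_kL|;\tau\le n]\le(1+\omega)^n\eta L$. Fix $\omega$ so small that every $\omega$-uniform sequence satisfies

$$\mathbb E|F-\gamma_kL|\le2\eta L.\tag{A.3}$$

(2) *The GWO samples small sublevel sets nearly uniformly.*

Suppose that $V(t)\le(\kappa a(t))^D$ and $\ell\le e^LV(t)$, with $\kappa$ small enough that $\ell\le\operatorname{vol}K$. By (A.1), every $\mathbf u\in\{v<\ell\}$ satisfies

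$$\frac{|u_j-\bar p_j|}{a\nu_{ij}}\le Ce^{L/D}\kappa.$$

By proposition 1.1(a) and (b), the ratio of the largest to the smallest value of the density of $\mathbf x_i(t+1)$ on this set tends to 1 as $\kappa\to0$. This holds uniformly in the position of the agent. Fix $\kappa$ so that, given $\mathcal F_t$ and $v(\mathbf x_i(t+1))<\ell$, the variable $v(\mathbf x_i(t+1))/\ell$ has density in $[1-\omega,1+\omega]$.

(3) *Counting by bands of volume.*

Take $t_0,s_0$ from proposition 2.1. Choose $w_0<v(\mathbf p_1(1))$ so small that, with probability at least $1-\eta$, no point produced before iteration $t_0$ has $v<w_0$. The density bound in the previous proof allows this uniformly in large $T$. Let $E$ be the intersection of this event with (3.3), so that $\mathbb P(E)\ge1-2\eta$.

Put $w_m=w_0e^{-mL}$, and let $J$ be the largest integer with $w_J>(2\kappa s_0/T)^D$. Then $JL=D\ln T+O(1)$. Let $Q_m$ count the replacements of $\mathbf p_k$ by points with $w_{m+1}\le v<w_m$.

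Fix $m<J$. Let $\sigma$ be the first $t\ge t_0$ at which $V(t)<w_{m+1}$ or $V(t)>(\kappa a(t))^D$. The choice of $J$ forces $\sigma\le T-s_0$. List the values $v/w_m$ of the points with $v<w_m$ produced in iterations $t_0\le t<\sigma$. Continue this list with independent uniform variables to obtain a sequence $U^{(m)}$.

At these iterations, (2) applies with $\ell=w_m$. Condition on which evaluation supplies the next term and on everything before that evaluation. Since the agents are independent given $\mathcal F_t$, this shows that $U^{(m)}$ is $\omega$-uniform.

On $E$, the list contains every point with $v<w_m$ seen before iteration $\sigma$. An index depends only on earlier values that are no larger, so the listed points have the same indices as in the full run. Also $V(\sigma)<w_{m+1}$ on $E$, so the list contains a non-decreasing triple below $e^{-L}$. All later terms in the band, real or appended, then have index greater than 3. By proposition 1.2, $Q_m=F(U^{(m)})$ on $E$.

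Summing (A.3) over $m$ and applying Markov's inequality gives

$$\mathbb P\Big(\Big|\sum_{m<J}Q_m-\gamma_kJL\Big|>\sqrt\eta\,JL\Big)\le2\sqrt\eta+2\eta.$$

Replacements by points with $v\ge w_0$ stop once $V<w_0$. Their number is $O_P(1)$ by step (1) in the proof of proposition 2.1. The number of those with $v<w_J$ is $O_P(1)$ by (A.2), because $w_J=O(T^{-D})$. Since $\eta$ is arbitrary, (3.4) follows. □

**Proof of proposition 3.1**

For $\rho\le1/4$, put $W_\rho(\mathbf x)=\sum_{j\le d}x_j^2+\rho^{-2}\sum_{j>d}x_j^2$. Suppose that $r(t)\le\rho$ and $\|\mathbf z^*\|\le\rho$. Then $P_j\le9/4$ for $j\le d$, and $P_j\le2\rho$ for $j>d$. Every point within $\rho$ of $\mathbf x^*$ has $W_\rho\le6D$, and proposition 1.1(c) gives

$$\mathbb E[W_\rho(\mathbf x_i(t+1))\mid\mathcal F_t]\le\tfrac12W_\rho(\mathbf x_i(t))+31D.\tag{A.4}$$

(1) *A hitting estimate.*

For $0<\lambda\le1$ and $\rho'=\lambda\rho$, define

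$$G_k(\rho')=\{\mathbf x:\ 2k\zeta\rho'<\|\mathbf x-\mathbf x^*\|<(2k+2)\zeta\rho',\ \ x_j>0\text{ for all }j>d\},\quad k=1,2,3.$$

Suppose that $t\le T'$, $r(t)\le\rho$, $\|\mathbf z^*\|\le\zeta\rho'/2$ and $W_\rho(\mathbf x_i(t))\le\Lambda$. If $d=0$, suppose also that $r(t)>\rho/2$. We claim that

$$\mathbb P(\mathbf x_i(t+1)\in G_k(\rho')\mid\mathcal F_t)\ge c(\Lambda,\lambda)\,\rho^d.\tag{A.5}$$

For $j>d$, (3.1) gives $|\bar p_j|\le\nu_{ij}\le(\sqrt\Lambda+4)\rho$. Since $0.9a\ge4/3$, the central interval contains $(0,\nu_{ij}/3)$, where the density is at least $h_0/(2\nu_{ij})$. Hence $x_{ij}(t+1)\in(0,\zeta\rho'/(2\sqrt D))$ with probability at least $c$, however small $\nu_{ij}$ is. Coordinates in this range together contribute less than $\zeta\rho'$ to the distance from $\mathbf x^*$.

For $j\le d$ we have $3/4\le\nu_{ij}\le\sqrt\Lambda+5$, so the density is at least $c$ within $1/4$ of $y_j^*$. If $d\ge1$, the distance of the first $d$ coordinates from $\mathbf y^*$ therefore lies in $(2k\zeta\rho',(2k+1)\zeta\rho')$ with probability at least $c\rho^d$. Independence of the coordinates gives (A.5).

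If $d=0$, choose $j$ with $|p_{3j}|>\rho/(2\sqrt D)$. Then $\nu_{ij}/3>\rho/(18\sqrt D)>7\zeta\rho$. This coordinate thus lies in $(2k\zeta\rho',(2k+1)\zeta\rho')$ with probability at least $c$. Treating the other coordinates as before gives (A.5).

(2) *The time to halve the radius.*

Let $\rho=\rho_m$ with $m<n$, and take $\lambda=1$ and $\Lambda=62D+2$. On $\{\tau_m<T'\}$, some agent is at $\mathbf p_3(\tau_m)$ at time $\tau_m$. Follow this agent, and write $W(t)$ for its value of $W_\rho$. Then $W(\tau_m)\le6D$, and by (A.4),

$$\mathbb E[W(t+1)-W(t)\mid\mathcal F_t]\le-1+(31D+1)\mathbf 1_{\{W(t)\le\Lambda\}}.$$

Once the agent has visited $G_1(\rho),G_2(\rho),G_3(\rho)$ in order, $r<8\zeta\rho<\rho/2$ by proposition 1.2. By (A.5), the expected number of times $t\in[\tau_m,\min(\tau_{m+1},T'))$ with $W(t)\le\Lambda$ is therefore at most $3/(c\rho^d)$. Summing the drift over this time interval and using $W\ge0$ gives

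$$\mathbb E[\min(\tau_{m+1},T')-\min(\tau_m,T')]\le6D+\frac{3(31D+1)}{c\rho_m^d}.$$

Sum over $m$, using $\tau_0=1$. □

**Proof of proposition 3.2**

By (4.1) with $d=0$, $\mathbb P(r(T')>\rho_n)\le C(n+1)/T$. Hence, for each $\eta>0$,

$$\mathbb P\big(\ln(r(1)/r(T))\ge\eta T\big)\ge1-C\eta-o(1).\tag{A.6}$$

Since $\varepsilon_T\le r(T)$, this is the lower bound for $\ln(1/\varepsilon_T)$.

Every point produced in iteration $t$ has norm at least $e^{-H_t}r(t)$. In particular, $r(t+1)\ge e^{-H_t}r(t)$. It follows that $\varepsilon_T\ge\|\mathbf p_1(1)\|\exp(-\sum_tH_t)$, and $\sum_tH_t=O_P(T)$ by proposition 1.1(d).

Finally, $r$ changes in at most $R_3(T)$ iterations, so the Cauchy–Schwarz inequality gives

$$\ln^2\big(r(1)/r(T)\big)\le R_3(T)\sum_tH_t^2.$$

Together with (A.6) and proposition 1.1(d), this is the lower bound for $R_3(T)$. The upper bound is $R_3(T)\le NT$. □

**Proof of proposition 3.3**

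Drop the subscript $j$. All new coordinates lie in $[\bar p(t)/2,\,3\bar p(t)/2]$, so the leaders remain positive. Either no leader changes, or one of the leaders at time $t+1$ is a new point. In both cases $\bar p(t+1)\ge\bar p(t)/6$.

Thus $|x_i(t+1)|\le9\bar p(t+1)$, and (3.1) gives $\nu_i(t+1)\le11\bar p(t+1)$. Since $a(t+1)\le1/22$, we obtain $|x_i(t+2)-\bar p(t+1)|\le\bar p(t+1)/2$. The hypotheses therefore hold at $t+1$, and induction applies. □

**Proof of proposition 3.4**

Take $c_0\le\zeta/2$. By (4.1), Markov's inequality and rounding down to a dyadic radius,

$$\mathbb P(r(t)>\rho)\le\frac C{t\rho^d}\qquad(t\le T',\ \rho\ge T^{-1/d}).\tag{A.7}$$

Taking $t=T'$ proves (a).

The law of the algorithm commutes with reflections of coordinates, and these preserve assumption 2. It therefore suffices to prove (b) for the all-positive pattern.

Let $T''=\lceil43T/44\rceil$, so that $1/23\le a(T'')\le1/22$ for large $T$. Applying proposition 1.1(b) to the first $d$ coordinates gives

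$$\mathbb P(\|\mathbf x_i(t+1)-\mathbf x^*\|\le u\mid\mathcal F_t)\le Cu^d\qquad(t\le T'').\tag{A.8}$$

By (A.7), fix $u_0\ge1$ so large that a dyadic radius $\rho=\rho_n\in[u_0T^{-1/d},2u_0T^{-1/d}]$ satisfies $\mathbb P(\tau_n>T/8)\le1/4$. Let $\mathcal B$ be the closed ball of radius $\rho'=\lambda\rho$ about $\mathbf x^*$.

By (A.8), we can fix $\lambda$ so small that, from any stopping time until iteration $T''$, the conditional probability of producing a point in $\mathcal B$ is at most $1/8$. Require also $c_0\le\zeta\lambda/2$. For large $T$ the initial leaders are outside $\mathcal B$, because $|p_{kD}(1)|\ge1/M$.

(1) *All three leaders acquire positive signs.*

With probability at least $5/8$, we have $\sigma_0:=\tau_n\le T/8$, and no point has yet fallen in $\mathcal B$. On this event we perform three stages.

At the start $\sigma_{k-1}$ of stage $k$, choose an agent $i$ within $\rho$ of $\mathbf x^*$. For $k=1$ take the agent at $\mathbf p_3(\sigma_0)$, and afterwards keep the agent that completed the previous stage. By (A.4), its $W_\rho$ has conditional mean at most $62D$ at all later times. At each such time, $W_\rho$ thus exceeds $248D$ with probability at most $1/4$.

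For $\sigma_{k-1}\le t<\sigma_{k-1}+\lfloor T/24\rfloor$, consider the event that:

- no point falls in $\mathcal B$ during iterations $\sigma_{k-1},\dots,t-1$;
- in iteration $t$, agent $i$ lands in $G_k(\rho')\subset\mathcal B$, and all other agents land outside $\mathcal B$.

By (A.5) and the conditional independence of the agents, this event has conditional probability at least $\frac58\cdot c\rho^d\cdot\frac78\ge c/T$. These events are disjoint for different $t$, so one of them occurs with probability at least $c$. When it does, the stage is complete and we put $\sigma_k=t+1$.

Thus all three stages are completed by a time $\sigma_3\le T'$ with probability at least some $c_1>0$. At that time exactly three points have fallen in $\mathcal B$, in increasing order of fitness value. By proposition 1.2 they are the leaders, and their coordinates $j>d$ are positive.

(2) *The leaders' coordinates are not exponentially small.*

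Applying (A.7) at the radius $T^{-1/(2d)}$ gives $\mathbb Er(t)^d\le T^{-1/2}+C\sqrt T/t$. By (A.8), the number $Z$ of replacements before time $T'$ therefore has mean $O(\sqrt T\ln T)$.

In each iteration, $P_j(t+1)\ge e^{-H_t}P_j(t)$, and $P_j$ changes only if a replacement occurs. Hence

$$\max_{t\le T'}\ln\frac{P_j(1)}{P_j(t)}\le\Big(Z\sum_tH_t^2\Big)^{1/2}.$$

The right side has mean $o(T)$ by proposition 1.1(d) and the Cauchy–Schwarz inequality. Also $\mathbb Ex_{ij}(t)^2\le C$ by proposition 1.1(c). So, except with probability $o(1)$, we have $P_j(t)\ge2^{-T/8}$ and $|x_{ij}(t)|\le T$ for all $i,j$ and $t\le T'$.

Let $E$ be the event that the three stages are completed and these two bounds hold at time $\sigma_3$. Then $E\in\mathcal F_{\sigma_3}$, and $\mathbb P(E)\ge c_1/2$ for large $T$.

(3) *The signs survive and freeze.*

Condition on $\mathcal F_{\sigma_3}$, on the event $E$, and write $P_j=P_j(\sigma_3)$. Let $I_t$ indicate that no point falls in $\mathcal B$ during iterations $\sigma_3,\dots,t-1$. While $I_t=1$, the leaders are unchanged. Iterating proposition 1.1(c), and using $T''-\sigma_3\ge T/2$, gives

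$$\mathbb E[x_{ij}(T'')^2I_{T''}\mid\mathcal F_{\sigma_3}]\le2^{-T/2}T^2+12P_j^2\le13P_j^2.$$

Moreover, $I_{T''}=1$ with conditional probability at least $7/8$. Hence, with conditional probability at least $1/2$, the leaders are unchanged at time $T''$ and $|x_{ij}(T'')|\le CP_j\le3C\bar p_j$ for all $i$ and $j>d$.

On this event, (3.1) bounds $\nu_{ij}/\bar p_j$ by a constant. By proposition 1.1(a), with conditional probability at least $c$ we then have $|x_{ij}(T''+1)-\bar p_j|\le\bar p_j/2$ for all $i$ and $j>d$. Proposition 3.3 keeps these coordinates positive until the end. Decreasing $c_0$ if necessary proves the bound for each sign pattern.

Finally, the pattern opposite to that of $\mathbf z^*$ gives $\varepsilon_T\ge\|\mathbf z^*\|$. □

**Proof of corollary 3.1**

Take $d=D-1$ and $M=\max(8,3\sqrt D)$, and put $\delta=c_0T^{-1/d}$. Suppose that $1\le|x_j^*|\le2$ for $j<D$, and that $\delta/2\le|x_D^*|\le\delta$.

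With probability bounded below, all agents start in $\{\|\mathbf x-\mathbf x^*\|\le1/4,\ |x_D|\ge1/8\}$. Assumption 2 then holds, so proposition 3.4(b) gives $\mathbb P(\varepsilon_T\ge\delta/2)\ge c$. This is the first claim.

A uniform $\mathbf x^*$ has the stated form with probability at least $c\delta$. Therefore $\mathbb E\varepsilon_T^2\ge c\delta^3$, which is the second claim. □
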